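\documentclass[a4paper,12pt]{article}
\pdfoutput=1
\usepackage{jheppub}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\sY}{\mathsf{Y}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\wt}{wt}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}

\title{An exclusion principle for excited open strings on finite width neural D-branes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\abstract{
We ask which excited string states exist when the cosine network representing the worldsheet field has finite width $N$. On a neural D$p$-brane, an open-string vertex operator normal ordered at fixed features vanishes exactly when its oscillator polynomial lies in the ideal generated by the $(N+1)$-minors of a block Hankel matrix. This holds for every $p$ and all cutoffs. Before the Virasoro constraints are imposed, the remaining polynomials form the meson ring of a $U(N)$ matrix model, and their partition function is a Hall--Littlewood sum over diagrams with at most $N$ rows. For fixed target dimension $D$ and large level $L$, the surviving fraction of oscillator states rises from zero to one along an error function centered at $N=\frac{1}{2\pi}\sqrt{6L/D}\,\log\binom{D+2}{2}$, in a window of order $L^{1/4}$. For physical open-string states in $D=26$, and for closed-string oscillator states, we prove the same $\sqrt L$ scaling with upper and lower constants that differ.
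}

\begin{document}
\maketitle

\section{Introduction}

Wide random neural networks converge to Gaussian processes \cite{Neal}, and neural network field theory uses this fact to replace functional integrals by integrals over network parameters \cite{HMS}. Frank and Halverson applied the idea to the bosonic string. They wrote the embedding field as a sum of $N$ random cosines and recovered the tachyon amplitudes as $N\to\infty$ \cite{FH}. Ageev and Ageeva then added D$p$-branes, built from images of the network, and a level-$(1,1)$ vertex operator, defined by Gaussian normal ordering at fixed features \cite{AA}. Both constructions make sense at every finite $N$.

A finite network cannot reproduce a field theory exactly. Ferko and Mutchler \cite{FM} and Harvey \cite{Harvey} showed that broad classes of finite networks violate reflection positivity or another Osterwalder--Schrader axiom, and finite-width corrections to particular conformal correlators have been computed \cite{Robinson,CRS}. These works do not count the local operators that a finite network has. For a string this is a basic question, because local operators label spacetime particles.

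Our question is therefore: \emph{which excited states exist on a neural D-brane of width $N$?} The prescription of \cite{AA} extends to assign an operator to every oscillator state. We will see that some of these operators vanish for every value of the parameters, and hence in every amplitude. Trace relations remove operators from a gauge theory of finite rank in the same way, and we borrow the name ``exclusion principle'' from \cite{MS}.

Let $d_N(L)$ be the number of linearly independent open-string vertex operators of level $L$ and fixed momentum in $D$ target dimensions, before the Virasoro constraints are imposed. Let $d_\infty(L)$ be the usual number of oscillator states. We prove the following for the cosine ensemble of \cite{FH,AA}.
\begin{enumerate}
\item The relations are generated by explicit determinants of size $N+1$. The first occurs at level $\binom{N+2}{2}+2\sum_{r=0}^N\lfloor r/D\rfloor$. At fixed $N$, Hagedorn growth is replaced by $d_N(L)\asymp L^{(D+2)N-1}$ (Theorem~\ref{thm:relations}).
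\item The width is the rank of a gauge group: the surviving oscillator polynomials form the meson ring of a $U(N)$ matrix model. This yields $d_N(L)$ exactly for all $N$ and $L$ (Theorem~\ref{thm:Z}).
\item For fixed $D$ and $L\to\infty$, the ratio $d_N(L)/d_\infty(L)$ approaches a Gaussian distribution function of $N$, with explicit center and variance (Theorem~\ref{thm:clt}).
\end{enumerate}
In $D=26$, keeping every state of a large level $L$ takes about $1.363\sqrt L$ neurons, and keeping almost all of them takes about $0.454\sqrt L$. The required width is thus linear in the mass of the string. For physical states and for closed strings we obtain this scaling up to constant factors.

Several ingredients are known. Sums of exponentials have block Hankel matrices of finite rank, as is classical in systems theory \cite{HK}. Our proof that there are no further relations uses the method of Sturmfels and Sullivant for secant varieties \cite{SS}. The variety here is $\mathbb P^{D-1}\times\mathbb P^1\times\mathbb P^1$ embedded in degree $(1,1,d)$ with $d$ arbitrarily large. Its secant ideals were found for $D=1$ in \cite{Nam}, following \cite{Conca}, for $d=1$ in \cite{LW}, and for $N=2$ in \cite{Raicu}. Hall--Littlewood polynomials were used to evaluate matrix-model partition functions in \cite{DTT}, and related Cauchy identities have module-theoretic forms \cite{Kato,FKM}. The moment method is that of Borodin and Corwin \cite{BC}, applied to Hall--Littlewood measures in \cite{Dimitrov}. The closest relative of Theorem~\ref{thm:clt} that we know is the Gaussian law for the Durfee square of a random partition \cite{CCS,Mutafchiev}.

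Section~\ref{sec:setup} reduces the question to algebra. We find the relations in section~\ref{sec:relations}, count the survivors in section~\ref{sec:Z}, and take the large-level limit in section~\ref{sec:clt}. Section~\ref{sec:phys} treats physical states and closed strings.

\section{Neural ensemble and boundary vertex operators}
\label{sec:setup}

The bulk field of \cite{FH,AA} is
\begin{equation}
X^\mu(z,\bar z)=A\sum_{i=1}^N\frac{a_i^\mu}{|W_i|}\cos\big(\mathrm{Re}(W_iz)+c_i\big),
\qquad
A^2=\frac{\alpha'(\Lambda^2-\epsilon^2)}{N\sigma_a^2},
\label{eq:X}
\end{equation}
with $\mu=1,\dots,D$. All parameters are independent. The output weights $a_i^\mu$ are centered Gaussians of variance $\sigma_a^2$, the phases $c_i$ are uniform, and the $W_i$ are uniform on the annulus $\epsilon\le|W|\le\Lambda$, where $0<\epsilon<\Lambda$. The pairs $(W_i,c_i)$ are the features.

For a D$p$-brane one takes $\big(X(z,\bar z)\pm X(\bar z,z)\big)/\sqrt2$ on the upper half-plane, with the plus sign in the Neumann directions. Write $z=x+\ii y$, $W_i=\omega_i+\ii\omega_i'$ and $\theta_i=\omega_ix+c_i$. Including the zero mode $X_0$ and the brane position $Y$, this gives
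\begin{equation}
\widetilde X^\mu_{Dp}=
\begin{cases}
X_0^\mu+\sqrt2A\sum_i a_i^\mu|W_i|^{-1}\cos\theta_i\,\cos\omega_i'y, & \mu\le p+1,\\[2pt]
Y^\mu+\sqrt2A\sum_i a_i^\mu|W_i|^{-1}\sin\theta_i\,\sin\omega_i'y, & \mu>p+1.
\end{cases}
\end{equation}
The boundary current $J^\mu(x)$ is $\partial_x\widetilde X^\mu_{Dp}$ at $y=0$ in a Neumann direction, and $\partial_y\widetilde X^\mu_{Dp}$ at $y=0$ in a Dirichlet direction. The two cases have the same form,
\begin{equation}
J^\mu(x)=\sum_{i=1}^N b_i^\mu\sin\theta_i,
\qquad
b_i^\mu=\frac{\sqrt2A\,a_i^\mu}{|W_i|}\times
\begin{cases}-\omega_i, & \mu\le p+1,\\ \omega_i', & \mu>p+1.\end{cases}
\label{eq:J}
\end{equation}
This is why nothing below depends on $p$.

We represent the Fock space as the polynomial ring $\cF=\C[\xi_m^\mu:m\ge1]$. The variable $\xi_m^\mu$ has level $m$ and stands for a nonzero multiple of $\alpha^\mu_{-m}$. As in the usual state-operator map \cite{Polchinski}, we form $\Psi(J)$ from $\Psi\in\cF$ by substituting $\partial_x^{m-1}J^\mu(x)$ for $\xi^\mu_m$. The network does not obey the equation of motion, so the use of tangential derivatives is part of the definition. For a fixed momentum $k$, which may be complex, put
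\begin{equation}
V_\Psi(x)=\big[\Psi(J)\big]_{\rm ren}\,\e^{\ii k\cdot\widetilde X_{Dp}(x)},
\qquad
[\,\cdot\,]_{\rm ren}=\exp\Big(-\frac{\sigma_a^2}{2}\sum_{i,\mu}\frac{\partial^2}{\partial (a_i^\mu)^2}\Big).
\label{eq:V}
\end{equation}
This is Wick ordering in the output weights at fixed features. On a bilinear it is the subtraction introduced in \cite{AA}.

Call $\Psi$ \emph{excluded} if $V_\Psi(x)=0$ almost surely. We define $d_N(L)$ as the dimension of the level-$L$ part of $\cF$ modulo excluded states. Without exclusion the dimensions are given by $\sum_Ld_\infty(L)q^L=\prod_{m\ge1}(1-q^m)^{-D}$.

To decide what is excluded, take indeterminates $b_i^\mu,u_i,v_i,\tau_i$ and define a ring homomorphism by
\begin{equation}
\phi_N(\xi^\mu_{2j+1})=\sum_{i=1}^Nb_i^\mu\tau_i^ju_i,
\qquad
\phi_N(\xi^\mu_{2j+2})=\sum_{i=1}^Nb_i^\mu\tau_i^jv_i,
\qquad j\ge0.
\label{eq:phi}
\end{equation}
By \eqref{eq:J}, $\Psi(J)$ is the value of $\phi_N(\Psi)$ at $(u_i,v_i,\tau_i)=(\sin\theta_i,\omega_i\cos\theta_i,-\omega_i^2)$. So $\phi_N(\Psi)=0$ implies that $\Psi$ is excluded.

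Conversely, let $\Psi$ be excluded. The exponential in \eqref{eq:V} never vanishes, and $[\,\cdot\,]_{\rm ren}$ is invertible on polynomials in $a$. Hence $\Psi(J)$ is the zero polynomial in $a$ for almost every choice of features. Almost surely each $b_i^\mu$ is a nonzero multiple of $a_i^\mu$. By continuity, $\phi_N(\Psi)$ then vanishes for all real $b$, all $\theta_i$ and all $0<\omega_i<\Lambda$. It is also invariant under $(b_i,u_i,v_i)\to(b_i/r_i,r_iu_i,r_iv_i)$. It therefore vanishes on an open set of real values of all its variables, and we conclude that
\begin{equation}
\Psi\ \text{is excluded at width }N\quad\Longleftrightarrow\quad\phi_N(\Psi)=0.
\label{eq:kernel}
\end{equation}

Fixed-feature ordering thus makes the excluded states an ideal, graded by level and independent of the cutoffs. Subtracting ensemble averages instead would mix levels, but it would not restore any states. Indeed, any scheme that adds deterministic lower-level terms to $\Psi$ spans the same operators up to level $L$ as no subtraction at all, and that span has dimension $\sum_{L'\le L}d_N(L')$.

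\section{Excluded states at finite width}
\label{sec:relations}

Arrange the oscillators in the infinite block Hankel matrix
\begin{equation}
H_{(j,\mu),\,n}=\xi^\mu_{2j+n},\qquad j\ge0,\quad 1\le\mu\le D,\quad n\ge1,
\label{eq:H}
\end{equation}
with rows ordered by $\rho=Dj+\mu$. Let $I_r$ be the ideal generated by its $r\times r$ minors, with $I_0=\cF$. Setting $\psi_{2j+1}(i)=\tau_i^ju_i$ and $\psi_{2j+2}(i)=\tau_i^jv_i$, we have
\begin{equation}
\phi_N\big(H_{(j,\mu),n}\big)=\sum_{i=1}^N\big(b_i^\mu\tau_i^j\big)\,\psi_n(i).
\label{eq:factor}
\end{equation}
This matrix has rank at most $N$, so $I_{N+1}\subset\ker\phi_N$. To prove equality we follow the strategy of \cite{SS}. We find monomials that span $\cF/I_{N+1}$ and remain independent under $\phi_N$.

Define a partial order on the oscillators by
\begin{equation}
\xi^\mu_m\prec\xi^{\mu'}_{m'}
\quad\Longleftrightarrow\quad
m'\ge m+3,\quad\text{or}\quad m'>m\ \text{ and }\ \mu'>\mu.
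\label{eq:order}
\end{equation}
The \emph{height} $\hgt(M)$ of a monomial is the largest number of its factors that form a chain. It depends only on which oscillators are occupied. We also give $\xi_m^\mu$ the weight $(Dm+2\mu)^2$, and let $\wt(M)$ be the sum of the weights of the factors of $M$.

\vspace{0.5em}
\noindent
{\bf Spanning.}
Every chain $\xi^{\mu_1}_{m_1}\prec\dots\prec\xi^{\mu_r}_{m_r}$ is the main diagonal of a minor of $H$. To see this, put its first element in row $(0,\mu_1)$ and column $m_1$. At each step keep $j$ if $\mu$ increases, and raise $j$ by one otherwise. By \eqref{eq:order}, the rows $\rho_a$ and the columns $n_a$ both increase strictly.

The term of this minor labeled by a permutation $\pi$ has weight $\sum_a(2\rho_a+Dn_{\pi(a)})^2$. By the rearrangement inequality, the weight is strictly largest for $\pi=\mathrm{id}$. A monomial of height greater than $N$ is therefore congruent modulo $I_{N+1}$ to a combination of monomials of smaller weight. Repeating this step shows that the monomials of height at most $N$ span $\cF/I_{N+1}$.

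\vspace{0.5em}
\noindent
{\bf One neuron.}
Call a monomial \emph{flat} if its height is at most one. The levels of its factors then differ by at most two, and the factors can be listed with $\mu$ nondecreasing and $m$ nonincreasing. A flat monomial is thus determined by its multiset of directions and its multiset of levels.

The monomial $\phi_1(M)$ records the directions, the number of odd levels and the total level. We claim that these data determine a flat $M$. Suppose that two flat monomials share them but have different multisets of levels. Pair their odd levels in increasing order, and do the same with their even levels. Since the totals agree, there are pairs $(m_1,m_1')$ and $(m_2,m_2')$ with $m_1'\ge m_1+2$ and $m_2\ge m_2'+2$. Then
\[
(m_2-m_1)+(m_1'-m_2')\ge4 ,
\]
so both brackets equal $2$. All four levels now have the same parity, with $m_1<m_2$ and $m_1'>m_2'$. This contradicts the increasing pairing and proves the claim.

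A $2\times2$ minor is a difference of two monomials. Combining the claim with the spanning argument at $N=1$, we obtain
\begin{equation}
M\ \text{flat},\quad M'\ne M,\quad\phi_1(M')=\phi_1(M)
\quad\Longrightarrow\quad\wt(M')>\wt(M).
\label{eq:minimal}
\end{equation}

\vspace{0.5em}
\noindent
{\bf Independence.}
Let $\Psi\neq0$ be a combination of monomials of height at most $N$, and let $M$ have the largest weight among those that occur. Group the factors of $M$ by the length of the longest chain in $M$ that ends at them. This writes $M=M_1\cdots M_N$ with every $M_i$ flat.

Let $\phi^{(i)}$ denote $\phi_1$ in the variables of neuron $i$. For any monomial $M'$, the polynomial $\phi_N(M')$ is the sum of $\prod_i\phi^{(i)}(M_i')$ over all ways of distributing the factors of $M'$ among the neurons. It can contain the monomial $\prod_i\phi^{(i)}(M_i)$ only if $M'=\prod_iM_i'$ with $\phi_1(M_i')=\phi_1(M_i)$ for all $i$. By \eqref{eq:minimal}, this forces $M'=M$ or $\wt(M')>\wt(M)$. Hence only $M$ contributes to that monomial of $\phi_N(\Psi)$, and it does so with positive multiplicity. So $\phi_N(\Psi)\ne0$, and $\ker\phi_N=I_{N+1}$.

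\vspace{0.5em}
\noindent
Two counts follow. First, a minor has level $\sum_a(2j_a+n_a)$, which is smallest for the first $N+1$ rows and columns.

Second, a flat monomial of level at most $L$ is fixed by $D+2$ integers between $0$ and $L$, one of which is its level. Thus $d_N(L)\le(L+1)^{(D+2)N-1}$. In the other direction, each set $\{\xi^1_{m+2},\xi^1_{m+1},\xi^1_m,\xi^2_m,\dots,\xi^D_m\}$ contains no comparable pair. Taking $m=1,4,\dots,3N-2$ gives $(D+2)N$ variables, including one of level one, all of whose monomials have height at most $N$. These give a lower bound of the same order. We have proved the following.

\begin{theorem}
\label{thm:relations}
For the operators \eqref{eq:V} on any neural D$p$-brane, the states excluded at width $N\ge1$ form the ideal $I_{N+1}$. The monomials of height at most $N$ give a basis of the remaining operators. The lowest level containing a nonzero excluded state is
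\begin{equation}
L_*(N)=\binom{N+2}{2}+2\sum_{r=0}^N\Big\lfloor\frac rD\Big\rfloor .
\label{eq:Lstar}
\end{equation}
For fixed $N$ and $D$, the ratio $d_N(L)/L^{(D+2)N-1}$ stays between two positive constants as $L\to\infty$.
\end{theorem}

The fractional parts of $r/D$ for $0\le r\le N$ have mean at most $1/2$, so
\begin{equation}
0\le L_*(N)-\frac{D+2}{2D}\,N(N+1)\le N+1 .
\label{eq:Lbound}
\end{equation}
For example, in $D=26$ a hundred neurons represent every state below level $5445$.

\vspace{0.5em}
\noindent
{\bf The first excluded states.}
For $D=N=1$, equation \eqref{eq:Lstar} gives level five. The relation is $JJ'''-J'J''=0$, which every sinusoid obeys. For $N<D$, the first excluded states are $\zeta_{\mu_1\dots\mu_{N+1}}\alpha^{\mu_1}_{-1}\cdots\alpha^{\mu_{N+1}}_{-N-1}|k\rangle$ with $\zeta$ antisymmetric. If $\zeta$ is transverse to $k$, the positive Virasoro generators annihilate such a state, because each term either repeats a mode number or contracts $\zeta$ with $k$. On shell these are massive antisymmetric tensor particles, so the exclusion reaches the physical spectrum.

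\section{A $U(N)$ matrix model and the exact partition function}
\label{sec:Z}

We now count the survivors. Give $\xi_m^\mu$ the fugacity $y_\mu q^m$, and let $Z_N(q,y)$ be the character of $\cF/I_{N+1}$. At $y_\mu=1$ it equals $\sum_Ld_N(L)q^L$. We write $t=q^2$ and $(t)_n=\prod_{r=1}^n(1-t^r)$.

Consider an $N\times N$ matrix $T$, row vectors $b^1,\dots,b^D$ and column vectors $u,v$, with fugacities $t$, $y_\mu$, $q$ and $q^2$ respectively. Let $R_N$ be the ring of $U(N)$-invariant polynomials in their entries. By the first fundamental theorem of invariant theory \cite{Procesi}, $R_N$ is generated by the traces $\mathrm{tr}\,T^j$ and the mesons $b^\mu T^ju$ and $b^\mu T^jv$.

These polynomials are also $GL(N,\C)$ invariant, and diagonalizable matrices are dense. Restriction to $T=\mathrm{diag}(\tau_1,\dots,\tau_N)$ is therefore injective on $R_N$. It sends the mesons to the polynomials \eqref{eq:phi}. So the subring generated by the mesons is $\phi_N(\cF)\cong\cF/I_{N+1}$, with one neuron for each eigenvalue of $T$.

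It remains to separate the traces from the mesons. Let $e_n$ be the elementary symmetric polynomials in $\tau_1,\dots,\tau_N$, and put $E_r=\C[e_1,\dots,e_r]$, so that $R_N=\phi_N(\cF)E_N$. Choose a graded complement $\cB_r$ of $I_{r+1}$ in $I_r$. We claim that multiplication gives an isomorphism of graded vector spaces
\begin{equation}
\bigoplus_{r=0}^N\cB_r\otimes E_{N-r}\ \longrightarrow\ R_N,
\qquad \Psi\otimes f\mapsto\phi_N(\Psi)f .
\label{eq:decomp}
\end{equation}

\vspace{0.5em}
\noindent
{\bf Surjectivity.}
Let $\mathcal M_r$ be the span of the images of the $r\times r$ minors, for $1\le r\le N$. For such a minor $\Delta$, the Cauchy--Binet formula and \eqref{eq:factor} give
\begin{equation}
\phi_N(\Delta)=\sum_{|K|=r}\Delta_K,
\qquad
\Delta_K=\det\big(b_i^{\mu_a}\tau_i^{j_a}\big)_{a\le r,\,i\in K}\,\det\big(\psi_{n_a}(i)\big)_{a\le r,\,i\in K},
\end{equation}
where $K$ runs over sets of neurons. Let $h_s$ be the complete symmetric polynomial of degree $s$. Multiplying the first determinant by $h_s(\tau_K)$ gives the sum of the determinants with exponents $j_a+s_a$, over all $s_a\ge0$ with $\sum_as_a=s$. The rule is the same for every $K$, so $\sum_Kh_s(\tau_K)\Delta_K$ belongs to $\mathcal M_r$.

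For $n>N-r$ the complement of $K$ has fewer than $n$ elements, and hence
\begin{equation}
\sum_{s=0}^n(-1)^s\,e_{n-s}\,h_s(\tau_K)=e_n(\tau_{K^c})=0 .
\end{equation}
Multiplying by $\Delta_K$ and summing over $K$ gives $e_n\mathcal M_r\subset\sum_{n'<n}e_{n'}\mathcal M_r$. By induction on $n$, the space $\mathcal M_rE_{N-r}$ is stable under every $e_n$. Therefore
\begin{equation}
\phi_N(I_r)E_N=\phi_N(I_r)E_{N-r}\subset\phi_N(\cB_r)E_{N-r}+\phi_N(I_{r+1})E_N .
\end{equation}
This also holds trivially for $r=0$. Iterating until $\phi_N(I_{N+1})=0$ proves surjectivity.

\vspace{0.5em}
\noindent
{\bf Injectivity.}
Take a nonzero element of the kernel, and let $r$ be the smallest index at which it has a nonzero component. Write that component as $\sum_\alpha\Psi_\alpha\otimes e^\alpha$, where $e^\alpha$ runs over the monomials of $E_{N-r}$. Now set $b_i=0$ for $i>r$. This turns $\phi_N$ into $\phi_r$, which kills all later components, so $\sum_\alpha\phi_r(\Psi_\alpha)e^\alpha=0$.

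The polynomials $e_1,\dots,e_{N-r}$ are algebraically independent over the ring generated by the first $r$ neurons. Indeed, over that ring they are obtained from the elementary symmetric polynomials in $\tau_{r+1},\dots,\tau_N$ by an invertible triangular substitution. So every $\phi_r(\Psi_\alpha)$ vanishes. Theorem~\ref{thm:relations} gives $\ker\phi_r=I_{r+1}$, which is also clear for $r=0$. Hence $\Psi_\alpha\in I_{r+1}\cap\cB_r=0$, a contradiction.

\vspace{0.5em}
\noindent
The character of $\cB_r$ is $Z_r-Z_{r-1}$, with $Z_{-1}=0$. By \eqref{eq:decomp}, the character $G_N$ of $R_N$ satisfies
\begin{equation}
G_N=\sum_{r=0}^N\frac{Z_r-Z_{r-1}}{(t)_{N-r}} .
\label{eq:conv}
\end{equation}
We can also compute $G_N$ by projecting onto singlets. The Molien--Weyl formula reads
\begin{equation}
G_N=\int\dd\nu_N(z)\prod_{i=1}^N\frac{1}{(1-q/z_i)(1-q^2/z_i)\prod_\mu(1-y_\mu z_i)},
\label{eq:MW}
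\end{equation}
where the integral is over the unit torus and
\begin{equation}
\dd\nu_N(z)=\frac{1}{N!\,(1-t)^N}\prod_{i\ne j}\frac{1-z_i/z_j}{1-tz_i/z_j}\,\prod_i\frac{\dd z_i}{2\pi\ii z_i}.
\end{equation}

Let $P_\lambda$ and $Q_\lambda$ be the Hall--Littlewood functions with parameter $t$. They are proportional to each other, and they vanish in fewer than $\ell(\lambda)$ variables, where $\ell(\lambda)$ is the number of rows of $\lambda$. We use their Cauchy identity and their orthogonality for $\ell(\lambda),\ell(\lambda')\le N$ \cite[III.4 and VI.9]{Macdonald}:
\begin{align}
\sum_\lambda P_\lambda(x)Q_\lambda(x')&=\prod_{i,j}\frac{1-tx_ix'_j}{1-x_ix'_j},
\label{eq:Cauchy}\\
\int\dd\nu_N(z)\,P_\lambda(z)Q_{\lambda'}(z^{-1})&=\frac{\delta_{\lambda\lambda'}}{(t)_{N-\ell(\lambda)}} .
\end{align}
Introduce the alphabets
\begin{equation}
\sX=\{y_\mu t^j:\ 1\le\mu\le D,\ j\ge0\},\qquad \sY=\{q,q^2,q^3,\dots\}.
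\end{equation}
The products \eqref{eq:Cauchy} for the pairs $(z,\sX)$ and $(\sY,z^{-1})$ telescope, and together they give the integrand of \eqref{eq:MW}. Orthogonality then yields
\[
G_N=\sum_{\ell(\lambda)\le N}\frac{P_\lambda(\sX)Q_\lambda(\sY)}{(t)_{N-\ell(\lambda)}} .
\]
The system \eqref{eq:conv} is triangular, so $Z_r-Z_{r-1}$ is the sum of $P_\lambda(\sX)Q_\lambda(\sY)$ over diagrams with exactly $r$ rows. This gives the exact spectrum.\footnote{The combination of \eqref{eq:conv} and \eqref{eq:Z} is a Hall--Littlewood counterpart of the restricted Cauchy identity of \cite{IMS}. The height is a strict-chain version of the last passage time on a cylinder studied in \cite{BO}.}

\begin{theorem}
\label{thm:Z}
The ring $\cF/I_{N+1}$ is isomorphic to the subring of $R_N$ generated by the mesons. Its character is
\begin{equation}
Z_N(q,y)=\sum_{\ell(\lambda)\le N}P_\lambda(\sX;q^2)\,Q_\lambda(\sY;q^2).
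\label{eq:Z}
\end{equation}
\end{theorem}

\noindent
{\bf Two checks.}
Without the bound on the number of rows, \eqref{eq:Cauchy} turns \eqref{eq:Z} into the free-string product $\prod_{\mu,m}(1-y_\mu q^m)^{-1}$. At the other extreme, one neuron gives
\begin{equation}
Z_1(q,1)=1+\frac1{1-q^2}\sum_{n\ge1}\binom{n+D-1}{n}\big(q^n+q^{n+1}+\dots+q^{2n}\big).
\end{equation}
At level three this falls short of the free string by $\binom D2$, the number of states $\alpha^{[\mu}_{-1}\alpha^{\nu]}_{-2}|k\rangle$. For $D=1$ the coefficients begin $1,1,2,3,5,6$, against $1,1,2,3,5,7$ for the free string. Both counts agree with \eqref{eq:Lstar}.

\section{The width needed at large level}
\label{sec:clt}

By Theorem~\ref{thm:relations}, $d_N(L)/d_\infty(L)$ is the probability that a uniformly chosen monomial of level $L$ has height at most $N$. We first find the law of the height in a thermal ensemble and then condition on the level, as is customary for random partitions \cite{Fristedt}. In this section $D$ is fixed and $y_\mu=1$.

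\subsection{Thermal ensemble}

Put $q=\e^{-\beta}$, and choose a monomial of level $\cL$ with probability $q^\cL/Z_\infty(\beta)$, where $Z_\infty(\beta)=\prod_m(1-q^m)^{-D}$. Denote its height by $\ell$. Theorems~\ref{thm:relations} and~\ref{thm:Z} give
\begin{equation}
\E_\beta\big[t^{-r\ell}\big]=\frac1{Z_\infty(\beta)}\sum_\lambda t^{-r\ell(\lambda)}P_\lambda(\sX)Q_\lambda(\sY).
\label{eq:HLmoment}
\end{equation}
We may evaluate the formal identity \eqref{eq:Z} at $0<q<1$ because it converges in each degree in $y$ and all its terms are nonnegative. Here we use that $P_\lambda$ and $Q_\lambda$ have nonnegative monomial coefficients for $0<t<1$ \cite[III.5]{Macdonald}.

In $n$ variables, the Hall--Littlewood case of Macdonald's eigenvalue equation \cite[VI.3--4]{Macdonald} is $\mathcal DP_\lambda=t^{-\ell(\lambda)}P_\lambda$, where
\begin{equation}
\mathcal DF=t^{-n}\Big(F-(1-t)\sum_{i=1}^n\prod_{j\ne i}\frac{tx_i-x_j}{x_i-x_j}\,F\big|_{x_i=0}\Big).
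\end{equation}
Suppose that $f(0)=1$, and that $1/f$ is holomorphic inside a circle enclosing $0$ and all the $x_i$. Taking residues at these points shows that
\begin{equation}
\mathcal D\prod_if(x_i)=\oint\frac{\dd z}{2\pi\ii z}\,\frac1{f(z)}\prod_i\Big(f(x_i)\frac{z-x_i/t}{z-x_i}\Big).
\label{eq:Dprod}
\end{equation}
The integrand is again a product over $i$, so the formula can be iterated. Each new circle must have radius less than $t$ times the previous one.

Apply $\mathcal D^r$ to $\sum_\lambda P_\lambda(x)Q_\lambda(\sY)=\prod_if(x_i)$, where $1/f(z)=(1-qz)(1-q^2z)$. By continuity we may take $x$ to consist of $D$ copies of $1,t,\dots,t^{n'-1}$. The product over $i$ telescopes, and monotone convergence lets us send $n'\to\infty$ in the sum over $\lambda$. We obtain
\begin{equation}
\E_\beta\big[t^{-r\ell}\big]=\oint\prod_{a=1}^r\frac{g(z_a)\,\dd z_a}{2\pi\ii z_a}\prod_{a<b}\Big(1+\frac{\delta\,z_b}{z_a-z_b/t}\Big),
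\label{eq:moments}
\end{equation}
where
\begin{equation}
g(z)=\Big(1-\frac1{tz}\Big)^D(1-qz)(1-q^2z),\qquad\delta=\frac1t-1=2\beta+O(\beta^2).
\end{equation}
For $t\ge1/2$ we can use the fixed circles $|z_a|=4^{r+1-a}$, on which all factors are uniformly bounded.

Write $g(z)=\sum_ng_n(\beta)z^n$, and expand the last product in \eqref{eq:moments} as a sum over graphs on $r$ vertices. An isolated vertex contributes $g_0(\beta)$. By binomial inversion, $\E_\beta[(t^{-\ell}-g_0(\beta))^r]$ is the sum over graphs without isolated vertices. Each edge carries a factor $\delta$. Such a graph has at least $r/2$ edges, with equality only for a perfect matching. Each edge of a matching contributes $\delta(S+o(1))$, where $S=\sum_{n\ge1}g_n(0)g_{-n}(0)$. The moments of $(t^{-\ell}-g_0(\beta))/\sqrt\delta$ therefore converge, as $\beta\to0$, to those of a centered Gaussian of variance $S$.

At $\beta=0$ we have $g(z)=z^2(1-1/z)^{D+2}$, so
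\begin{equation}
g_0(\beta)=\binom{D+2}2+O(\beta),\qquad S=(D+2)\binom{D+2}3+\binom{D+2}4 .
\end{equation}
Since $t^{-\ell}=\e^{2\beta\ell}$, taking a logarithm gives the convergence in law
\begin{equation}
\chi\equiv\sqrt\beta\Big(\ell-\frac\gamma\beta\Big)\ \longrightarrow\ \mathcal N(0,\Sigma),
\label{eq:thermalCLT}
\end{equation}
with
\begin{equation}
\gamma=\frac12\log\binom{D+2}2,\qquad
\Sigma=\frac{S}{2g_0(0)^2}=\frac{D(5D+7)}{12(D+1)(D+2)} .
\end{equation}

\subsection{Fixed level}

Part of the variance $\Sigma$ comes from fluctuations of the level and must be removed. Put $\kappa=\pi^2D/3$ and define
\begin{equation}
\beta=\sqrt{\frac{\kappa}{2L}}=\pi\sqrt{\frac D{6L}},\qquad \eta=\beta^{3/2}(\cL-L).
\label{eq:beta}
\end{equation}
We will need $\Sigma>\gamma^2/\kappa$. The inequality $\log\binom{D+2}2\le\sqrt{2D}$ holds by inspection for $D\le8$ and by comparing derivatives for larger $D$. It gives $\gamma^2/\kappa\le3/(2\pi^2)<1/6\le\Sigma$. So there is a nondegenerate centered Gaussian pair $(\chi_*,\eta_*)$ with variances $\Sigma,\kappa$ and covariance $\gamma$.

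For real $w$, weighting the ensemble by $\e^{w\eta}$ replaces $\beta$ by $\beta'=\beta-w\beta^{3/2}$. The standard asymptotic formula
\[
\log Z_\infty(\beta)=\frac{\kappa}{2\beta}+\frac D2\log\frac\beta{2\pi}+o(1)
\]
gives $\E_\beta[\e^{w\eta}]\to\e^{\kappa w^2/2}$. Moreover, $\gamma/\beta'=\gamma/\beta+w\gamma\beta^{-1/2}+O(1)$. Applying \eqref{eq:thermalCLT} at $\beta'$ shows that $\chi$ tends to $\mathcal N(w\gamma,\Sigma)$ in the weighted ensemble. For every $x\in\mathbb R\cup\{\infty\}$ we thus have
\begin{equation}
\E_\beta\big[\e^{w\eta}\,1_{\chi\le x}\big]\longrightarrow\E\big[\e^{w\eta_*}\,1_{\chi_*\le x}\big].
\label{eq:joint}
\end{equation}
The left side is holomorphic in $w$ and is bounded in modulus by $\E_\beta[\e^{\eta\,\mathrm{Re}\,w}]$. By Vitali's theorem, \eqref{eq:joint} also holds for imaginary $w$.

Fourier inversion fixes the level:
\begin{equation}
\beta^{-3/2}\,\mathbb P_\beta(\chi\le x,\ \cL=L)=\int_{|s|\le\pi\beta^{-3/2}}\frac{\dd s}{2\pi}\,\E_\beta\big[\e^{\ii s\eta}\,1_{\chi\le x}\big].
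\label{eq:Fourier}
\end{equation}
To bound the integrand, recall that the height depends only on the set of occupied oscillators. The occupation numbers are independent geometric variables, and $\xi^\mu_m$ is occupied with probability $q^m$. Conditioning on the occupied set and writing $\vartheta=s\beta^{3/2}$, we find
\begin{equation}
\Big|\E_\beta\big[\e^{\ii s\eta}1_{\chi\le x}\big]\Big|
\le\prod_{m\ge1}\Big(1-q^m+q^m\frac{1-q^m}{|1-q^m\e^{\ii m\vartheta}|}\Big)^D .
\end{equation}
Every factor is at most one. For $m\le m_0=\lfloor1/\beta\rfloor$ we have $q^m\ge1/\e$. The fraction is then at most $(1+\sin^2\frac{m\vartheta}2)^{-1/2}\le1-\frac14\sin^2\frac{m\vartheta}2$, so the product is at most
\[
\exp\Big(-\frac1{4\e}\sum_{m\le m_0}\sin^2\frac{m\vartheta}2\Big).
\]
If $|\vartheta|\le2\pi/m_0$, the terms with $m\le m_0/2$ make this sum at least a constant times $m_0^3\vartheta^2$. If $2\pi/m_0<|\vartheta|\le\pi$, then $|\sum_{m\le m_0}\cos m\vartheta|\le\pi/|\vartheta|\le m_0/2$, and the sum is at least $m_0/4$. The integrand in \eqref{eq:Fourier} is therefore bounded by $\e^{-cs^2}+\e^{-c/\beta}$ for some $c>0$.

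We may now pass to the limit in \eqref{eq:Fourier}. The result is the density of $\eta_*$ at zero times $\mathbb P(\chi_*\le x\,|\,\eta_*=0)$. Dividing by the case $x=\infty$ shows that $\chi$, conditioned on $\cL=L$, tends to $\mathcal N(0,\Sigma-\gamma^2/\kappa)$. The limiting distribution function is continuous, so the convergence is uniform in $x$. Substituting \eqref{eq:beta} gives the result.

\begin{theorem}
\label{thm:clt}
Fix $D\ge1$, and let $\Phi$ be the standard normal distribution function. Then
\begin{equation}
\lim_{L\to\infty}\ \sup_{N\ge1}\ \left|\frac{d_N(L)}{d_\infty(L)}-\Phi\bigg(\frac{N-n_D\sqrt L}{s_D\,L^{1/4}}\bigg)\right|=0,
\end{equation}
where
\begin{equation}
n_D=\frac1{2\pi}\sqrt{\frac6D}\,\log\binom{D+2}2,
\qquad
s_D^2=\frac1\pi\sqrt{\frac6D}\left(\frac{D(5D+7)}{12(D+1)(D+2)}-\frac{n_D^2}2\right)>0.
\end{equation}
\end{theorem}

In the critical dimension, $n_{26}\approx0.454$ and $s_{26}\approx0.210$. By \eqref{eq:Lbound}, keeping every state requires asymptotically $\sqrt{2DL/(D+2)}$ neurons. In $D=26$ this is about three times the width needed to keep almost all of them.

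\section{Physical states and closed strings}
\label{sec:phys}

\subsection{Physical open-string states}

Physical states are a small part of the Fock space, so Theorem~\ref{thm:clt} does not by itself say how many of them survive. Take $D=26$ and a nonzero on-shell momentum. The continuation to Lorentzian signature rescales one direction by $\ii$, which preserves $I_{N+1}$. By the no-ghost theorem, physical states of level $L$ modulo null states are counted by $24$ oscillators \cite{Polchinski}. Let $\mathcal H_L\subset\cF$ be any subspace of representatives. Its dimension is $\e^{(4\pi+o(1))\sqrt L}$.

A flat monomial contains at most $D+2$ distinct variables. Indeed, in the listing used in section~\ref{sec:relations}, $\mu-m$ increases at each new variable and has total increase at most $D+1$. A monomial of height at most $N$ thus contains at most $(D+2)N$ distinct variables. Weighting each occupied oscillator by $1/2$, we get for every $\beta>0$
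\begin{equation}
d_N(L)\,\e^{-\beta L}\le2^{(D+2)N}\prod_{m\ge1}\Big(1+\frac{1}{2(\e^{\beta m}-1)}\Big)^D\le2^{(D+2)N}\e^{DC/\beta}.
\end{equation}
The last step bounds a decreasing sum by the integral
\[
C=\int_0^\infty\log\frac{1-\e^{-s}/2}{1-\e^{-s}}\,\dd s=\frac{\pi^2}{12}+\frac{\log^22}2<1.0627 .
\]
Optimizing over $\beta$ gives $\log d_N(L)\le28N\log2+10.513\sqrt L$. For $N\le\sqrt L/10$ this is less than $12.46\sqrt L$, whereas $4\pi>12.566$. Together with \eqref{eq:Lbound}, this proves the following.

\begin{corollary}
Let $D=26$. If $N\ge1.37\sqrt L$, the map $\Psi\mapsto V_\Psi$ is injective on $\mathcal H_L$. If $N\le\sqrt L/10$ and $L$ is sufficiently large, its rank on $\mathcal H_L$ is at most $\e^{-\sqrt L/10}\dim\mathcal H_L$, for every choice of representatives.
\end{corollary}

\subsection{Closed strings}

A closed-string vertex operator contains a polynomial in $\partial^mX^\mu$ and $\bar\partial^mX^\mu$ with $m\ge1$, built from the bulk field \eqref{eq:X} and ordered as in \eqref{eq:V}. Let $d^{\rm cl}_N(L,\bar L)$ count the independent operators at levels $(L,\bar L)$, again before the Virasoro constraints.

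Put $w_i=\ii W_i/2$, $\tilde w_i=\ii\bar W_i/2$ and $b_i^\mu=Aa_i^\mu/|W_i|$. Let $u_i=\ii\sin\theta_i$ and $v_i=\cos\theta_i$, where $\theta_i$ is now the phase in \eqref{eq:X}. Then
\begin{equation}
\partial^mX^\mu=\sum_{i=1}^Nb_i^\mu w_i^m\times\begin{cases}u_i,&m\ \text{odd},\\ v_i,&m\ \text{even},\end{cases}
\label{eq:closed}
\end{equation}
and $\bar\partial^mX^\mu$ is the same with $\tilde w_i$ in place of $w_i$. A polynomial in $W$ and $\bar W$ that vanishes on an open set is zero. The argument for \eqref{eq:kernel} therefore lets us treat $b,u,v,w,\tilde w$ as independent indeterminates.

Equation \eqref{eq:closed} is \eqref{eq:phi} with $(u_i,v_i,\tau_i)$ replaced by the algebraically independent quantities $(u_iw_i,v_iw_i^2,w_i^2)$. Each chirality separately thus has the relations $I_{N+1}$, which bounds the rank from above. For a lower bound, split $N=N_1+N_2$. Set $\tilde w_i=0$ on the first $N_1$ neurons and $w_i=0$ on the others. This specialization cannot increase the rank, and it turns the map into $\phi_{N_1}\otimes\phi_{N_2}$ in disjoint variables. Combining the two bounds with Theorem~\ref{thm:clt} gives the following.

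\begin{corollary}
Whenever $N=N_1+N_2$,
\begin{equation}
d_{N_1}(L)\,d_{N_2}(\bar L)\le d_N^{\rm cl}(L,\bar L)\le d_N(L)\,d_N(\bar L).
\end{equation}
For fixed $D$, if $L\to\infty$ and $N/\sqrt L\to n$, the fraction $d_N^{\rm cl}(L,L)/d_\infty(L)^2$ tends to zero for $n<n_D$ and to one for $n>2n_D$.
\end{corollary}

For the $(1,1)$ vertex of \cite{AA}, a single neuron gives $\partial X^\mu\bar\partial X^\nu\propto b^\mu b^\nu$. It carries the graviton and the dilaton but no Kalb--Ramond field. Two neurons carry all three.

\section{Conclusions and outlook}

The oscillator spectrum of a neural D$p$-brane can be found exactly at finite width. With fixed-feature normal ordering it is independent of $p$ and of the cutoffs, and the width enters only as a bound on the number of rows in \eqref{eq:Z}. At fixed $D$, the spectrum agrees with that of the free string up to a level of order $N^2$. Most states are lost at a larger level of the same order, and eventually the growth is only polynomial.

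These results give necessary conditions for computing amplitudes of massive states with a finite cosine network, since an excluded operator has zero amplitudes at any cutoff. They do not say that the correlators of the surviving operators are close to their free values. That requires a separate estimate involving $\Lambda$ and $\epsilon$.

We have not determined the sharp constants for physical states or for closed strings. The closed string has additional relations that mix the two chiralities, as the missing Kalb--Ramond field shows. It would also be useful to know which other activation functions have an exclusion principle. The Hankel structure used here comes from the second-order differential equation obeyed by the cosine.

\end{document}
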